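\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Risk}{\mathcal R}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Minimax Rates for Stochastic Convex Optimization\\ Using Strongly Mixing Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic convex optimization has the dimension-free rate $n^{-1/2}$ for independent data. Extensions of this rate to dependent data assume mixing in total variation. This paper determines the minimax rate when the data are only strongly ($\alpha$-) mixing, or come from a Markov chain with a given spectral gap. From one trajectory the rate is $n^{-1/4}$, however fast the mixing coefficients decay. From a fixed number $K$ of independent trajectories it is $n^{-(1-2^{-K})/2}$, and about $\log_2\log_2 n$ trajectories are necessary and sufficient for the i.i.d.\ rate. For Markov chains, $n$ is replaced by $n/\tau$, where $\tau$ is the relaxation time. For one trajectory of a chain on $N$ states, the rate changes from $(\tau/n)^{1/4}$ to $(\tau/n)^{1/2}$ as $n$ grows from order $\tau\log N$ to order $\tau\log N\cdot\log\log(n/\tau)$, which improves on the guarantees based on the mixing time. The lower bounds hold for all estimators. We also obtain the minimax rates for strongly convex objectives and, with one trajectory, for smooth losses.
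\end{abstract}

\section{Introduction}

Consider the stochastic convex program
\begin{equation}\label{eq:sco}
\min_{w\in\W}F(w),\qquad F(w)=\E f(w,Z_1),
\end{equation}
where $\W$ is the Euclidean unit ball of $\R^d$, each $f(\cdot,z)$ is convex and $1$-Lipschitz, and $\{Z_t\}$ is a stationary process. We observe $n$ losses $f(\cdot,Z_t)$ and seek $\widehat w$ with small excess risk $F(\widehat w)-\min_\W F$. The dimension $d$ is unrestricted.

For i.i.d.\ data the minimax excess risk is of order $n^{-1/2}$. For a Markov chain with mixing time $\tmix$, stochastic gradient methods attain $\sqrt{\tmix/n}$ up to logarithms. The proof compares the conditional law of a future observation with the stationary law in total variation. Two common notions of weak dependence, strong mixing and the spectral gap, give no such control. For instance, the random walk on a bounded-degree expander with $N$ vertices has relaxation time $\tau=O(1)$, while $\tmix$ is of order $\log N$. This raises the question whether $\tmix$ can be replaced by $\tau$, or $\beta$-mixing by $\alpha$-mixing, and what the optimal rate is if it cannot.

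This paper answers the question. Suppose the $n$ observations form $K$ independent trajectories of equal length. For each fixed $K$, we show that the minimax excess risk over chains with relaxation time at most $\tau$ is of order
\begin{equation}\label{eq:main}
\left(\frac{\tau}{n}\right)^{\frac12\left(1-2^{-K}\right)}.
\end{equation}
The exponent is $1/4$ for one trajectory, $3/8$ for two and $7/16$ for three. The same exponents hold for processes with $\alpha(k)\le a_k$, where $(a_k)$ is any positive summable sequence. So no rate of strong mixing preserves the i.i.d.\ rate, while about $\log_2\log_2(n/\tau)$ independent restarts restore it. The lower bounds are statistical. The estimator may inspect each observed loss on all of $\R^d$ and use unlimited computation.

A trajectory that is longer than the mixing time can be cut into nearly independent pieces. On $N$ states, we show that the minimax risk from one trajectory lies between two expressions of the form (\ref{eq:main}), both with $K$ of order $\lceil n/(\tau\log N)\rceil$. The two time scales therefore have different roles. The relaxation time determines the effective sample size, and the mixing time determines how many times the estimator can be corrected with fresh data. The bound $\sqrt{\tmix/n}$ is improved at both ends. The rate $(\tau/n)^{1/4}$ is available before the chain has mixed once, and the rate $(\tau/n)^{1/2}$ is available as soon as $n$ exceeds $\tmix$ by logarithmic factors.

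\bigskip

For i.i.d.\ data, the dimension-free theory of (\ref{eq:sco}) goes back to \cite{NY83}. \cite{SSSS09} showed that uniform convergence and empirical risk minimization can fail in this problem, whereas regularized minimization succeeds; see also \cite{F16}. Their example, a norm with some coordinates masked, is an ingredient of our hard instance. Our estimator is the iterative localization scheme of \cite{FKT20}, which is related to the recursive regularization of \cite{AZ18}. We run it with a doubly exponential schedule, of the kind used for batched bandits by \cite{PRCS16}. Hiding an instance by a random rotation is a standard device in oracle complexity \citep{WS16}. The main new ingredient is a loss indexed by tuples of states, for which $K$ trajectories leave one direction completely unobserved.

For dependent data, \cite{DAJJ12} proved the mixing-time bound for mirror descent. They also showed that it is optimal when the mixing time is the only information about the process. \cite{AD13} and \cite{MR10} extended online-to-batch conversion and algorithmic stability to $\beta$- and $\phi$-mixing sequences. Later work on Markovian noise, such as \cite{NWBJN20}, \cite{DL22}, \cite{E23} and \cite{BSSGNM23}, is stated in terms of mixing or hitting times. \cite{M23} obtained bounds in which the mixing time enters the sample complexity additively, for $\phi$-mixing data of low intrinsic dimension.

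Under $\alpha$-mixing there are exponential inequalities \citep{MPR09} and learning rates based on covering numbers \citep{SC09}. Arguments through uniform convergence cannot give dimension-free bounds for (\ref{eq:sco}). The closest result is that of \cite{SHS09}, who proved consistency of support vector machines under $\alpha$-mixing by a perturbation bound for regularized minimizers. Our upper bound for $K=1$ is essentially their argument. To our knowledge, the lower bounds, the rates for $K\ge2$ and the transition along one trajectory are new.

Section \ref{sec:model} sets up the problem and the estimator, and Section \ref{sec:rate} gives its rates of convergence. Section \ref{sec:minimax} contains the minimax theorems. Section \ref{sec:ex} treats smooth losses and strongly convex objectives, and Section \ref{sec:con} concludes. All proofs are in the appendix.

\section{The model}\label{sec:model}

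\subsection{Losses and estimators}

\begin{assum}[loss]\label{ass:loss}
For each $z$, the function $f(\cdot,z)$ is convex and $1$-Lipschitz on $\R^d$. For each $w$, the variable $f(w,Z_1)$ is integrable.
\end{assum}

For Lipschitz constant $G$ and a ball of radius $D$, the rates in Sections \ref{sec:rate} and \ref{sec:minimax} are multiplied by $GD$.

The sample consists of $K$ independent copies of $(Z_1,\dots,Z_m)$, and $n=Km$. An estimator is a measurable, possibly randomized function of the $n$ pairs $(Z_t,f(\cdot,Z_t))$. It is not given the losses at states that were not visited. This is equivalent to the usual formulation with a known loss and an unknown distribution: regard the pair as the observation and evaluation as the loss.

For a class $\mathcal P$ of stationary processes, define
\[
\Risk(n,K;\mathcal P)=\sup_{d\ge1}\ \inf_{\widehat w}\ \sup_{f,\ \{Z_t\}\in\mathcal P}\ \E\Big[F(\widehat w)-\min_\W F\Big],
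\]
where $f$ satisfies Assumption \ref{ass:loss} and $\widehat w$ takes values in $\W$. Our rates are expressed through
\[
\psi_J(x)=x^{-\frac12(1-2^{-J})},\qquad x>0,\quad J=1,2,\dots
\]
We will often use that $\psi_J(x)\le\sqrt c\,\psi_J(cx)$ for $c\geq1$. Logarithms without a subscript are natural.

\subsection{Dependence}

The strong mixing coefficient is
\[
\alpha(k)=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Z_t:t\le0),\ B\in\sigma(Z_t:t\ge k)\big\}.
\]
The coefficient $\beta(k)$ is the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws.

\begin{assum}[dependence]\label{ass:dep}
The process $\{Z_t\}$ is stationary, and one of the following holds for a known $\tau\ge1$.

(i) It is a Markov chain whose transition operator has norm at most $1-1/\tau$ on the mean-zero functions in $L^2(\pi)$, where $\pi$ is the law of $Z_1$.

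(ii) $1+8\sum_{k\ge1}\alpha(k)\le\tau$.
\end{assum}

For a reversible chain, (i) says that the absolute spectral gap is at least $1/\tau$. Let $\mathcal M(\tau)$ be the class of chains satisfying (i), and $\mathcal M_N(\tau)$ the subclass with at most $N$ states. For a sequence $a=(a_k)$, let $\mathcal S(a)$ be the class of stationary processes with $\alpha(k)\le a_k$ for all $k\ge1$. We write
\[
\nu=n/\tau
\]
for the effective sample size.

\subsection{The localized estimator}

Take $J$ disjoint batches of observations, and let $\widehat F_j$ be the average loss in batch $j$. Given $\sigma>0$, start from $\widehat w_0=0$ and compute, for $j=1,\dots,J$,
\begin{equation}\label{eq:est}
\widehat w_j=\argmin_{w\in\W}\Big\{\widehat F_j(w)+\frac{\lambda_j}{2}\|w-\widehat w_{j-1}\|^2\Big\},
\qquad \lambda_j=8^j\sigma^{1-(2^j-1)2^{-J}}.
\end{equation}
The estimator is $\widehat w_J$. For $J=1$ this is regularized empirical risk minimization, with a penalty of order $\sqrt\sigma$ in place of the order $\sigma$ used for i.i.d.\ data.

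\section{Rates of Convergence}\label{sec:rate}

\subsection{Independent trajectories}

We say that a batch $B$ has \textit{noise level} $v$ if
\begin{equation}\label{eq:noise}
\E\Big\|\frac1{|B|}\sum_{t\in B}g(Z_t)-\E g(Z_1)\Big\|^2\le v^2
\end{equation}
for every nonrandom measurable $g$ with values in the unit ball of $\R^d$. Under Assumption \ref{ass:dep}, a batch of $m$ consecutive observations has noise level $\sqrt{2\tau/m}$ in every dimension (Lemma \ref{lem:var}). Within a batch we use nothing else about the dependence.

\begin{prop}[Localization]\label{prop:loc}
Suppose Assumption \ref{ass:loss} holds, the batches are independent, and batch $j$ has noise level $2^j\sigma$. Then
\[
\E F(\widehat w_J)-\min_\W F\le8\sigma^{1-2^{-J}}.
\]
\end{prop}

The noise level may double from one stage to the next, so the later batches can be small. Forming the batches from whole trajectories gives the following.

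\begin{thm}[Rate of convergence]\label{thm:upK}
Under Assumptions \ref{ass:loss} and \ref{ass:dep}, for each $1\le J\le K$ the batches and $\sigma$ can be chosen so that
\[
\E F(\widehat w_J)-\min_\W F\le12\,\psi_J\Big(\frac{K-J+1}{K}\,\nu\Big).
\]
For $J=K$, the bound is at most $12\sqrt K\,\psi_K(\nu)$.
\end{thm}

\subsection{Blocks of one trajectory}

With one trajectory, we separate consecutive batches by a lag $q$.

\begin{thm}\label{thm:up1}
Suppose Assumptions \ref{ass:loss} and \ref{ass:dep} hold, $K=1$ and $n\ge6$. For positive integers $J,q$ with $(J-1)q\le n/2$, the batches and $\sigma$ can be chosen so that
\[
\E F(\widehat w_J)-\min_\W F\le12\,\psi_J(\nu)+2(J-1)\beta(q).
\]
\end{thm}

\begin{remark}\label{rem:tmix}
A chain with total variation mixing time $\tmix$ has $\beta(\ell\,\tmix)\le2^{-\ell}$. For $\nu\ge4$, take $J=\lceil\log_2\log_2\nu\rceil$ and $q=\tmix\lceil\log_2\nu\rceil$. The excess risk is then at most $19\sqrt{\tau/n}$ whenever $n\ge2Jq$. Thus the mixing time enters only through a minimal sample size. The gradient methods that attain $\sqrt{\tmix/n}$ make one pass over the data, whereas (\ref{eq:est}) stores each batch and solves a strongly convex program on it.
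\end{remark}

\section{Minimax Rates}\label{sec:minimax}

\subsection{Unobserved directions}

We first describe the obstruction informally for $K=1$. Let $\{Z_t\}$ be the random walk on a very large expander with vertex set $V$, and write $w=(w_0,w_1)\in\R\times\R^V$. Let $M_z$ erase the coordinates of $w_1$ within graph distance $n$ of $z$. Up to normalization, the loss is
\[
f(w,z)=-\varepsilon w_0+w_1(z)+\|M_zw_1\|.
\]
A given coordinate is rarely erased, so $F(w)\approx-\varepsilon w_0+\|w_1\|$ and the optimal value is about $-\varepsilon$.

Let $I$ be the set of visited vertices. Every observed mask erases all of $I$. Hence every observed loss is constant in the direction $r=(1,\varepsilon1_I)$, and the sample cannot distinguish the problem from its mirror image across $r^\perp$. If $\varepsilon^2\sqrt n\le1$, then
\[
-\varepsilon w_0+\|w_1\|\ge-\varepsilon\langle w,r\rangle .
\]
The right side changes sign under the reflection. On average over the two problems, no point is better than $w=0$, and the excess risk is of order $\varepsilon=n^{-1/4}$.

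A second trajectory would expose the coordinates in $I$. To prevent this, we add noise to these coordinates in new directions indexed by pairs of vertices. For $K$ trajectories the construction uses tuples of length up to $K$, and each additional level squares the quantity $\varepsilon\sqrt n$. This produces the exponent $2^{-K}$.

\subsection{Strongly mixing processes and spectral gaps}

\begin{thm}[Strong mixing]\label{thm:alpha}
Let $a_k>0$ for all $k$, and suppose $\tau:=1+8\sum_ka_k<\infty$. For all $K,m\ge1$ and $n=Km$,
\[
\tfrac19\,\psi_K(n)\le\Risk(n,K;\mathcal S(a))\le12\sqrt{K\tau}\,\psi_K(n).
\]
\end{thm}

The lower bound does not depend on $a$. It holds even when $a_1$ is tiny and $a_k$ decays faster than exponentially. For Markov chains, the dependence on $\tau$ is sharp as well.

\begin{thm}[Spectral gap]\label{thm:gap}
Let $\tau\ge2$, $m\ge\tau$ and $n=Km$. Then
\[
\tfrac1{34}\,\psi_K(\nu)\le\Risk(n,K;\mathcal M(\tau))\le12\sqrt K\,\psi_K(\nu).
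\]
The lower bound holds for a finite reversible chain that is known to the estimator.
\end{thm}

\begin{remark}\label{rem:loglog}
Let $\nu\ge4$ and $L=\log_2\log_2\nu$, so that $\sqrt\nu\,\psi_K(\nu)=2^{2^{L-K-1}}$. If $L-K\to\infty$, the lower bound shows that the rate $\nu^{-1/2}$ is not attainable. If $K\ge(1+\delta)L$ for some $\delta>0$, Theorem \ref{thm:upK} with $J=\lceil L\rceil$ gives the bound $17\sqrt{(1+\delta)/(\delta\nu)}$. The number of trajectories needed for the rate $\nu^{-1/2}$ is therefore $\log_2\log_2\nu$ to first order.
\end{remark}

\subsection{One trajectory on a finite state space}

\begin{thm}[Transition]\label{thm:N}
There is an absolute constant $\nu_0$ such that, for $\tau\ge2$, $\nu\ge\nu_0$ and $N\ge\nu^5$,
\[
\tfrac1{34}\,\psi_{J_+}(\nu)\le\Risk(n,1;\mathcal M_N(\tau))\le13\,\psi_{J_-}(\nu),
\]
where $J_+=\lceil51\nu/\log N\rceil$ and $J_-=\lceil\nu/(4\log N)\rceil$.
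\end{thm}

For $n\le\tau\log N/51$, the minimax risk is thus of order $(\tau/n)^{1/4}$. It is of order $(\tau/n)^{1/2}$ once
\[
n\ge4\,\tau\log N\cdot\log_2\log_2(n/\tau).
\]
By the identity in Remark \ref{rem:loglog}, this sample size is also necessary for that rate, up to a constant factor, as $\nu\to\infty$. When $N<\nu^5$, monotonicity in $N$ gives the upper bound $O(\nu^{-1/2})$. In comparison, the mixing-time guarantee gives $\sqrt{\tau\log N/n}$ on this class, up to logarithms of $n$.

\section{Examples}\label{sec:ex}

We apply the same arguments to two standard variants of (\ref{eq:sco}).

\subsection{Smooth losses}

For i.i.d.\ data, smoothness does not change the worst-case rate $n^{-1/2}$. Here it does. Let $\Risk^{\rm sm}$ be the minimax risk when, in addition, each $\nabla f(\cdot,z)$ is $1$-Lipschitz.

\begin{prop}\label{prop:sm}
For $\tau\ge2$ and $n\ge2\tau$,
\[
\tfrac1{34}(\tau/n)^{1/3}\le\Risk^{\rm sm}(n,1;\mathcal M(\tau))\le4(\tau/n)^{1/3}.
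\]
\end{prop}

\subsection{Strongly convex objectives}

For $\mu>0$, let $\Risk^\mu$ be the minimax excess risk for minimizing $F(w)+\frac\mu2\|w\|^2$ over $\R^d$, with $f$ as in Assumption \ref{ass:loss}. The i.i.d.\ rate is $1/(\mu n)$.

\begin{prop}\label{prop:sc}
For $\tau\ge2$, $m\ge\tau$ and $n=Km$,
\[
\frac1{576\mu}\Big(\frac\tau n\Big)^{1-2^{-K}}\le\Risk^\mu(n,K;\mathcal M(\tau))\le\frac{32K}{\mu}\Big(\frac\tau n\Big)^{1-2^{-K}}.
\]
\end{prop}

With one trajectory the fast rate is lost, and the minimax risk is of order $\mu^{-1}\sqrt{\tau/n}$.

\section{Conclusion}\label{sec:con}

We have determined the dimension-free minimax rate of stochastic convex optimization under strong mixing and under a spectral gap, for every fixed number of trajectories. These conditions suffice for learning, but at a slower rate than independence. A doubly logarithmic number of restarts recovers the i.i.d.\ rate.

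Some questions remain. For growing $K$, our bounds can differ by a factor of order $\sqrt{\min\{K,\log\log\nu\}}$. The hard instances have dimension at least exponential in the effective sample size, and we do not know whether polynomial dimension suffices. For smooth losses we have found the rate only for one trajectory.

\appendix

\section{Stability of the proximal step for dependent observations}

We use the interchange rule for subdifferentials \citep[Theorem 7.47]{SDR09}. Under Assumption \ref{ass:loss}, every element of $\partial F(w)$ equals $\E g(Z_1)$ for a measurable $g$ with $g(z)\in\partial f(w,z)$. Such a $g$ satisfies $\|g\|\le1$.

\begin{prop}\label{prop:stab}
Fix a nonrandom $x\in\R^d$ and $\lambda>0$. Let $\widehat F$ be the average loss in a batch with noise level $v$. Let $\bar w$ and $\widehat w$ minimize $F+\frac\lambda2\|\cdot-x\|^2$ and $\widehat F+\frac\lambda2\|\cdot-x\|^2$ over $\W$, respectively. Then $\E\|\widehat w-\bar w\|^2\le v^2/\lambda^2$.
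\end{prop}

\begin{proof}
By optimality of $\bar w$, there is $\bar g\in\partial F(\bar w)$ with $\langle\bar g+\lambda(\bar w-x),w-\bar w\rangle\ge0$ for all $w\in\W$. Write $\bar g=\E g(Z_1)$ as above, and let $\widehat g$ be the batch average of $g(Z_t)$. Then $\widehat g\in\partial\widehat F(\bar w)$.

Put $\widehat\Phi=\widehat F+\frac\lambda2\|\cdot-x\|^2$ and $\Delta=\widehat w-\bar w$. Strong convexity, applied at $\widehat w$ and at $\bar w$, gives
\begin{align*}
\widehat\Phi(\bar w)-\widehat\Phi(\widehat w)&\ge\tfrac\lambda2\|\Delta\|^2,\\
\widehat\Phi(\widehat w)-\widehat\Phi(\bar w)&\ge\langle\widehat g+\lambda(\bar w-x),\Delta\rangle+\tfrac\lambda2\|\Delta\|^2
\ge\langle\widehat g-\bar g,\Delta\rangle+\tfrac\lambda2\|\Delta\|^2.
\end{align*}
Adding the two lines yields
\begin{equation}\label{eq:pert}
\|\Delta\|\le\|\widehat g-\bar g\|/\lambda.
\end{equation}
The function $g$ is nonrandom, so (\ref{eq:noise}) applies.
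\end{proof}

The strong mixing case of the next lemma is a form of the Hilbert space covariance inequality of \cite{DP82}.

\begin{lem}\label{lem:var}
Under Assumption \ref{ass:dep}, a batch made of $k$ independent trajectories of length $m$ has noise level $\sqrt{2\tau/(km)}$.
\end{lem}

\begin{proof}
By independence it suffices to take $k=1$. Let $\gamma_t=\E\langle g(Z_0),g(Z_t)\rangle-\|\E g(Z_0)\|^2$. The left side of (\ref{eq:noise}) is at most $m^{-1}(1+2\sum_{t\ge1}|\gamma_t|)$, so it is enough to show $\sum_{t\ge1}|\gamma_t|\le\tau-1$.

In case (i), apply the operator bound to each centered coordinate of $g$ and sum over coordinates. This gives $|\gamma_t|\le(1-1/\tau)^t$, and these terms sum to $\tau-1$.

In case (ii), by uniform approximation we may assume that $g$ takes finitely many values $g_i$, on sets $A_i$ that form a partition. Then $\gamma_t=\sum_{i,j}b_{ij}\langle g_i,g_j\rangle$, where
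\[
b_{ij}=\mathbb P(Z_0\in A_i,Z_t\in A_j)-\mathbb P(Z_0\in A_i)\mathbb P(Z_t\in A_j).
\]
For signs $x_i,y_j\in\{\pm1\}$, the sum $\sum b_{ij}x_iy_j$ is four times a covariance of indicators, so it is at most $4\alpha(t)$. Grothendieck's inequality states that replacing the products of signs by inner products of vectors in a Euclidean unit ball increases the maximum by at most a universal factor. This factor is less than $2$ \citep{K79}. Hence $|\gamma_t|\le8\alpha(t)$.
\end{proof}

\section{Proofs for Section \ref{sec:rate}}

\subsection{Proof of Proposition \ref{prop:loc}}

\textbf{Step 1: distances.} Let $\bar w_0$ minimize $F$ over $\W$. For $j\ge1$, let $\bar w_j$ minimize $F+\frac{\lambda_j}2\|\cdot-\widehat w_{j-1}\|^2$ over $\W$. Set
\[
\theta_j=4^{-j}\sigma^{(2^j-1)2^{-J}},
\]
so that $\theta_0=1$ and $\theta_j=2^j\sigma/\lambda_j$ for $j\ge1$. Batch $j$ is independent of $\widehat w_{j-1}$. Proposition \ref{prop:stab}, applied conditionally on $\widehat w_{j-1}$, gives $\E\|\widehat w_j-\bar w_j\|^2\le\theta_j^2$. This also holds for $j=0$, because $\|\bar w_0\|\le1$.

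\textbf{Step 2: telescoping.} Comparing $\bar w_j$ with the feasible point $\bar w_{j-1}$,
\[
F(\bar w_j)\le F(\bar w_{j-1})+\tfrac{\lambda_j}2\|\bar w_{j-1}-\widehat w_{j-1}\|^2.
\]
Also $F(\widehat w_J)\le F(\bar w_J)+\|\widehat w_J-\bar w_J\|$. The expected excess risk is therefore at most $\sum_{j=1}^J\frac12\lambda_j\theta_{j-1}^2+\theta_J$. Direct substitution gives
\begin{equation}\label{eq:terms}
\tfrac12\lambda_j\theta_{j-1}^2=8\cdot2^{-j}\sigma^{1-2^{-J}},\qquad\theta_J=4^{-J}\sigma^{1-2^{-J}}.
\end{equation}
The result follows from $8(1-2^{-J})+4^{-J}\le8$.\qed

\subsection{Proof of Theorem \ref{thm:upK}}

Assign $k_j=1+\lfloor3(K-J)4^{-j}\rfloor$ trajectories to batch $j$. Then $\sum_{j\le J}k_j\le K$ and $k_j\ge(K-J+1)4^{-j}$. By Lemma \ref{lem:var}, batch $j$ has noise level $2^j\sigma$ with
\[
\sigma^2=\frac{2\tau}{m(K-J+1)}=\frac{2K}{(K-J+1)\nu}.
\]
Apply Proposition \ref{prop:loc} and use $8\sqrt2<12$.\qed

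\subsection{Proof of Theorem \ref{thm:up1}}

Let batch $j$ consist of $\lceil n4^{-j}\rceil$ consecutive observations, and discard $q-1$ observations between successive batches. This uses at most $n/3+1+(J-1)q\le n$ observations. By Lemma \ref{lem:var}, batch $j$ has noise level $2^j\sigma$ with $\sigma^2=2/\nu$.

By the definition of $\beta(q)$ and induction on $J$, the joint law of the batches is within total variation distance $(J-1)\beta(q)$ of the product of their laws. This is the usual independent block bound \citep{E84,Y94}. Under the product law, Proposition \ref{prop:loc} gives the bound $12\psi_J(\nu)$. The excess risk lies in $[0,2]$, so changing the law adds at most $2(J-1)\beta(q)$.\qed

\section{Proofs for Section \ref{sec:minimax}}

\subsection{The hard loss}

Let $V$ be a finite set with a symmetric and reflexive relation called \textit{near}. Elements that are not near are \textit{far}. Suppose each element is near at most $\eta|V|$ elements; in particular $\eta\ge1/|V|$. Call $I\subset V$ \textit{$(s,J)$-clustered} if $|I|\le s$ and $I$ does not contain $J+1$ pairwise far elements. In this subsection, each observed state has the uniform law on $V$.

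\begin{prop}\label{prop:hard}
Let $s\ge1$ and $J\ge1$ satisfy $J\eta\le1/(72s)$, and put $\varepsilon=\psi_J(2s)$. There are a dimension $d$ and a loss $f$ on $\R^d\times V$ satisfying Assumption \ref{ass:loss} such that:

(i) For some unit vector $e$, $F(te)=-\varepsilon t/3$ for all $t\ge0$.

(ii) For each $(s,J)$-clustered set $I$ there is an orthogonal matrix $Q$ such that, for all $w\in\R^d$ and $z\in I$,
\[
f(Qw,z)=f(w,z),\qquad\frac{F(w)+F(Qw)}2\ge-\frac\varepsilon6\|w\|.
\]
\end{prop}

\begin{proof}
\textbf{Step 1: construction.} Index the coordinates by the tuples of elements of $V$ of length $0,1,\dots,J$. Thus $w=(w_0,\dots,w_J)$ with $w_k\in\R^{V^k}$, and $w_0$ is a scalar. Define
\[
c_k=(2s)^{-\frac12(1-2^{k-J})},\qquad k=0,\dots,J.
\]
Then $\varepsilon=c_0\le\dots\le c_J=1$ and $c_{k+1}=\sqrt{2s}\,c_k^2$. By induction,
\begin{equation}\label{eq:prod}
c_k=\varepsilon\,(2s)^{k/2}\,c_0c_1\cdots c_{k-1}.
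\end{equation}
For $z\in V$, define three linear maps by the following formulas, where $y\in V^k$:
\begin{align*}
(Cw)_k(y)&=c_kw_k(y),\\
(M_zw)_k(y)&=w_k(y)\,1\{\text{every entry of $y$ is far from $z$}\},\\
(S_zw)_k(y)&=w_{k+1}(y,z)\quad\text{for }k<J,\qquad(S_zw)_J=0.
\end{align*}
The indicator equals one for the empty tuple. Each map has operator norm at most one. Let
\[
B_z=CM_z-S_z,\qquad\varphi(u)=-u_0+\Big(\sum_{k=1}^J\|u_k\|^2\Big)^{1/2},\qquad f(w,z)=\tfrac13\varphi(B_zw).
\]
The function $\varphi$ is convex and $\sqrt2$-Lipschitz, and $\|B_z\|\le2$. So Assumption \ref{ass:loss} holds. The vector $e=(1,0,\dots,0)$ satisfies $B_ze=\varepsilon e$ for all $z$, which proves (i).

\textbf{Step 2: the population risk.} Let $Z$ be uniform on $V$. A given tuple has an entry near $Z$ with probability at most $J\eta$. Hence $\E\|w-M_Zw\|^2\le J\eta\|w\|^2$. Also
\[
\E\|S_Zw\|^2=\frac1{|V|}\sum_{k=1}^J\|w_k\|^2\le\eta\|w\|^2.
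\]
It follows that $\E\|B_Zw-Cw\|\le2\sqrt{J\eta}\,\|w\|$. Since $2\sqrt2\sqrt{J\eta}\le3/\sqrt{72s}=\frac12(2s)^{-1/2}\le\varepsilon/2$, we obtain
\begin{equation}\label{eq:pop}
3F(w)\ge\varphi(Cw)-\tfrac\varepsilon2\|w\|.
\end{equation}

\textbf{Step 3: an unobserved direction.} Fix an $(s,J)$-clustered set $I$. Put $r_0=1$. For $1\le k\le J$ and $y\in V^k$, put
\[
r_k(y)=c_0c_1\cdots c_{k-1}\,1\{\text{the entries of $y$ lie in $I$ and are pairwise far}\}.
\]
Let $z\in I$. For $k<J$, the definition gives $r_{k+1}(y,z)=c_k(M_zr)_k(y)$, so $(B_zr)_k=0$. If $(M_zr)_J(y)\ne0$ for some $y$, then $z$ and the entries of $y$ would be $J+1$ pairwise far elements of $I$. This is impossible, so $(B_zr)_J=0$ too. Thus $B_zr=0$ for all $z\in I$.

Let $Qw=w-2\langle w,r\rangle r/\|r\|^2$. Then $B_zQ=B_z$, and so $f(Qw,z)=f(w,z)$, for all $z\in I$.

\textbf{Step 4: completion.} At most $s^k$ coordinates of $r_k$ are nonzero. By (\ref{eq:prod}), $\varepsilon\|r_k\|\le2^{-k/2}c_k$. The Cauchy--Schwarz inequality and $\sum_{k\ge1}2^{-k}=1$ give
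\[
\varepsilon\sum_{k=1}^J|\langle w_k,r_k\rangle|\le\sum_{k=1}^J2^{-k/2}c_k\|w_k\|\le\Big(\sum_{k=1}^Jc_k^2\|w_k\|^2\Big)^{1/2}.
\]
Hence $\varphi(Cw)\ge-\varepsilon\langle w,r\rangle$, and by (\ref{eq:pop}),
\[
3F(w)\ge-\varepsilon\langle w,r\rangle-\tfrac\varepsilon2\|w\|.
\]
Add the same inequality at $Qw$. Since $\langle Qw,r\rangle=-\langle w,r\rangle$ and $\|Qw\|=\|w\|$, this proves (ii).
\end{proof}

The next lemma turns such a symmetry into a lower bound for all estimators.

\begin{lem}\label{lem:rot}
Let $\mathcal D$ be $\W$ or $\R^d$, and let $\Phi=F+\frac\mu2\|\cdot\|^2$ with $\mu\ge0$ attain its minimum on $\mathcal D$. Let $\mathcal E$ be an event determined by the observed states. Suppose that on $\mathcal E$ there is an orthogonal $Q$, depending only on these states, such that $f(Q\,\cdot,z)=f(\cdot,z)$ for all visited $z$ and
\[
\tfrac12\{\Phi(w)+\Phi(Qw)\}\ge\min_{\mathcal D}\Phi+\delta\qquad\text{for all }w\in\mathcal D.
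\]
Then for every estimator there is an orthogonal $U$ such that its expected excess risk for the loss $f^U(w,z)=f(U^\top w,z)$ is at least $\delta\,\mathbb P(\mathcal E)$.
\end{lem}

\begin{proof}
Draw $U$ from the Haar measure on the orthogonal group, independently of the states and of the estimator's random seed. Condition on the states and the seed, and let $\widehat w(U)$ be the output. Its excess risk is $\Phi(U^\top\widehat w(U))-\min_{\mathcal D}\Phi\ge0$.

On $\mathcal E$, we have $f^{UQ^\top}(w,z)=f(QU^\top w,z)=f^U(w,z)$ for all $w$ and all visited $z$. So the data under $UQ^\top$ and under $U$ coincide, and $\widehat w(UQ^\top)=\widehat w(U)$. Since $UQ^\top$ and $U$ have the same law,
\[
\E_U\Phi(U^\top\widehat w(U))=\E_U\Phi(QU^\top\widehat w(U)).
\]
Both sides equal their average, which is at least $\min_{\mathcal D}\Phi+\delta$. Now integrate over the states and the seed. The average over $U$ of the expected excess risk is at least $\delta\,\mathbb P(\mathcal E)$, so some $U$ has at least this value.
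\end{proof}

Rotations preserve Assumption \ref{ass:loss} and smoothness. In the setting of Proposition \ref{prop:hard}, Lemma \ref{lem:rot} applies with $\mathcal D=\W$, $\mu=0$ and $\delta=\varepsilon/3-\varepsilon/6$. So if $J\eta\le1/(72s)$, every estimator has worst-case expected excess risk at least
\begin{equation}\label{eq:master}
\tfrac16\,\psi_J(2s)\ \mathbb P\big(\text{the visited set is $(s,J)$-clustered}\big).
\end{equation}

It remains to construct the processes. By \cite{Fr08}, for every sufficiently large $N$ there is a $16$-regular multigraph $G_N$ on $N$ vertices whose walk matrix $A$ has norm at most $1/2$ on mean-zero functions; note that $2\sqrt{15}/16<1/2$. A ball of radius $b$ in $G_N$ has at most $17^b$ vertices.

\subsection{Proof of Theorem \ref{thm:alpha}}

The upper bound is Theorem \ref{thm:upK} with $J=K$. We prove the lower bound.

\textbf{Step 1: the process.} Choose $\ell\geq1$ with $2^{-\ell}\le\min_{k\le m}a_k$. For $u\in\mathbb Z$, let $(Y^u_1,\dots,Y^u_m)$ be independent stationary walks on $G_N$ with transition matrix $A^\ell$. Define
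\[
Z_t=(Y_1^{t-1},Y_2^{t-2},\dots,Y_m^{t-m}).
\]
This process is stationary. The entries of $Z_t$ come from different walks, so $Z_t$ is uniform on the set $V$ of $m$-tuples of vertices.

\textbf{Step 2: mixing.} The past $(Z_t)_{t\le0}$ contains an initial segment of each walk, and the future $(Z_t)_{t\ge k}$ contains a disjoint final segment. If $k\ge m$, one of the two segments is empty for every walk, so $\alpha(k)=0$.

For $k<m$, the Markov property bounds the maximal correlation between the two segments of each walk by $2^{-\ell}$. For independent pairs of $\sigma$-fields, the maximal correlation between the two joins is the supremum of the maximal correlations of the pairs \citep[Theorem 5.1]{B05}. The strong mixing coefficient is at most the maximal correlation. Hence $\alpha(k)\le2^{-\ell}\le a_k$.

\textbf{Step 3: clustering.} Call $z,z'\in V$ near if some entry of $z$ is within graph distance $\ell m$ of some entry of $z'$. We may take $\eta=m^217^{\ell m}/N$, so $K\eta\le1/(72n)$ for large $N$.

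For $1\le t\le m$, the state $Z_t$ has $Y_t^0$ as an entry. Hence $Z_1,\dots,Z_m$ are pairwise near, and the set visited by $K$ trajectories is always $(n,K)$-clustered. By (\ref{eq:master}), the minimax risk is at least $\psi_K(2n)/6\ge\psi_K(n)/9$.\qed

\subsection{Proof of Theorem \ref{thm:gap}}

The upper bound is again Theorem \ref{thm:upK}. For the lower bound, consider the chain that takes a step of the walk on $G_N$ with probability $2/\tau$ and otherwise stays put. It is reversible with uniform stationary law. Its norm on mean-zero functions is at most $(1-2/\tau)+1/\tau=1-1/\tau$.

The expected number of steps taken in the whole sample is at most $2\nu$. Let $\mathcal E$ be the event that the state changes at most $8\nu$ times in total. By Markov's inequality, $\mathbb P(\mathcal E)\ge3/4$.

Call two vertices near if their distance is at most $8\nu$. On $\mathcal E$, the vertices of each trajectory are pairwise near. At most $8\nu+K\le9\nu$ vertices are visited, since $m\ge\tau$ gives $K\le\nu$. The visited set is thus $(9\nu,K)$-clustered. We may take $\eta=17^{8\nu}/N$, so $K\eta\le1/(648\nu)$ for large $N$. By (\ref{eq:master}), the minimax risk is at least
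\begin{equation}\label{eq:34}
\tfrac18\psi_K(18\nu)\ge\frac{\psi_K(\nu)}{8\sqrt{18}}\ge\frac{\psi_K(\nu)}{34}.
\end{equation}
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:N}}

\textbf{Step 1: lower bound.} Take $\nu_0$ large enough that $G_N$ exists for all $N\ge\nu_0^5$. Use the chain and the event $\mathcal E$ of the previous proof, with one trajectory. Now call two vertices near if their distance is at most
\[
b=\lfloor\log N/(2\log17)\rfloor.
\]
We may take $\eta=N^{-1/2}\le\nu^{-5/2}$.

On $\mathcal E$, list the positions of the chain in order, omitting immediate repetitions. The list has at most $9\nu$ entries, and consecutive entries are adjacent. Cut it into runs of $b+1$ entries, the last possibly shorter. The vertices in a run are pairwise near. The number of runs is at most
\[
\Big\lceil\frac{9\nu}{b+1}\Big\rceil\le\Big\lceil\frac{18\log17\cdot\nu}{\log N}\Big\rceil\le J_+.
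\]
So the visited set is $(9\nu,J_+)$-clustered. For large $\nu_0$, we have $J_+\eta\le52\nu^{-3/2}\le1/(648\nu)$. Hence (\ref{eq:master}) gives (\ref{eq:34}) with $J_+$ in place of $K$.

\textbf{Step 2: upper bound.} Let $P$ be the transition matrix of a chain in $\mathcal M_N(\tau)$, restricted to the support of $\pi$. Let $\Pi$ be the projection onto constants in $L^2(\pi)$. By the Markov property and the Cauchy--Schwarz inequality,
\[
\beta(q)=\frac12\sum_{x,y}\pi(x)|P^q(x,y)-\pi(y)|\le\frac12\|P^q-\Pi\|_{\rm HS}\le\frac{\sqrt N}2e^{-q/\tau},
\]
where the Hilbert--Schmidt norm is taken on $L^2(\pi)$. Choose $q=\lceil\tau\log N\rceil\le2\tau\log N$. Then $(J_--1)q\le n/2$, and
\[
2(J_--1)\beta(q)\le\nu N^{-1/2}\le\nu^{-3/2}\le\psi_{J_-}(\nu).
\]
Theorem \ref{thm:up1} completes the proof.\qed

\section{Proofs for Section \ref{sec:ex}}

\subsection{Smooth losses: proof of Proposition \ref{prop:sm}}

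\textbf{Step 1: upper bound.} Use the notation of Proposition \ref{prop:stab}, with the whole sample as the batch, $x=0$ and $\lambda=(2/\nu)^{1/3}\le1$. Here $\bar g=\nabla F(\bar w)$. Put $\zeta=\|\widehat g-\bar g\|$, so that $\E\zeta^2\le2/\nu=\lambda^3$.

Since $\widehat\Phi(\widehat w)\le\widehat\Phi(\bar w)$, convexity gives $\langle\widehat g+\lambda\bar w,\Delta\rangle\le0$. Thus $\langle\bar g,\Delta\rangle\le(\zeta+\lambda)\|\Delta\|$. Also $F(\bar w)\le\min_\W F+\lambda/2$. By smoothness of $F$ and (\ref{eq:pert}),
\[
F(\widehat w)-\min_\W F\le\frac\lambda2+\langle\bar g,\Delta\rangle+\frac{\|\Delta\|^2}2\le\frac\lambda2+\frac{\zeta^2}\lambda+\zeta+\frac{\zeta^2}{2\lambda^2}.
\]
The expectation of the right side is at most $3\lambda\le4\nu^{-1/3}$.

\textbf{Step 2: lower bound.} Use the chain, the near relation and the event $\mathcal E$ from the proof of Theorem \ref{thm:gap}, with $K=1$. Put $s=9\nu$ and $\varepsilon=s^{-1/3}$, and take $N$ so large that $2\sqrt\eta\le\varepsilon/4$. For $w=(w_0,w_1)\in\R\times\R^V$, define
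\[
f(w,z)=\tfrac13\{-\varepsilon w_0+w_1(z)+h(M_zw_1)\}.
\]
Here $M_z$ erases the coordinates near $z$, and $h(u)$ equals $\|u\|^2/2$ for $\|u\|\le1$ and $\|u\|-1/2$ otherwise. This loss is convex and $1$-Lipschitz, and its gradient is $1$-Lipschitz. Also $\min_\W F\le-\varepsilon/3$.

On $\mathcal E$, let $I$ be the visited set and $r=(1,r_1)$ with $r_1=\varepsilon1_I$. For $z\in I$, we have $-\varepsilon+r_1(z)=0$ and $M_zr_1=0$. So the reflection $Q$ across $r^\perp$ preserves the observed losses. Completing the square,
\[
\tfrac12\|w_1\|^2+\varepsilon\langle w_1,r_1\rangle\ge-\tfrac12\varepsilon^2\|r_1\|^2\ge-\tfrac12\varepsilon^4s=-\tfrac\varepsilon2.
\]
Therefore, for $w\in\W$,
\[
3F(w)\ge-\varepsilon w_0-\sqrt\eta+\tfrac{1-\eta}2\|w_1\|^2\ge-\varepsilon\langle w,r\rangle-\tfrac34\varepsilon.
\]
Hence $\{F(w)+F(Qw)\}/2\ge-\varepsilon/4$. Lemma \ref{lem:rot} with $\delta=\varepsilon/12$ gives the lower bound $\varepsilon/16\ge\nu^{-1/3}/34$.\qed

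\subsection{Strongly convex objectives: proof of Proposition \ref{prop:sc}}

Replacing $f(w,z)$ by $\mu f(w/\mu,z)$ shows that $\Risk^\mu=\Risk^1/\mu$. So let $\mu=1$ and $\Phi=F+\frac12\|\cdot\|^2$. The minimizer of $\Phi$ lies in $\W$, and $\Phi$ is $2$-Lipschitz on $\W$.

\textbf{Step 1: upper bound.} Let $J=K$ and $\sigma^2=K/\nu$, and let batch $j$ be trajectory $j$. By Lemma \ref{lem:var}, it has noise level $2^j\sigma$. Take $\lambda_j$ and $\theta_j$ as in the proof of Proposition \ref{prop:loc}. Let $\widehat w_1$ minimize $\widehat F_1+\frac12\|\cdot\|^2$ over $\W$. For $j\ge2$, let $\widehat w_j$ minimize
\[
\widehat F_j(w)+\frac12\|w\|^2+\frac{\lambda_j}{2\lambda_1}\|w-\widehat w_{j-1}\|^2
\]
over $\W$. Define $\bar w_j$ in the same way with $F$ in place of $\widehat F_j$. Then $\bar w_1$ minimizes $\Phi$.

At stage $j$, the quadratic terms combine into one proximal term with coefficient at least $\lambda_j/\lambda_1$. Its center is independent of batch $j$. Proposition \ref{prop:stab} gives $\E\|\widehat w_j-\bar w_j\|^2\le\lambda_1^2\theta_j^2$. Telescoping as before and using (\ref{eq:terms}),
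\[
\E\Phi(\widehat w_K)-\min\Phi\le\lambda_1\Big(\sum_{j=2}^K\tfrac12\lambda_j\theta_{j-1}^2+2\theta_K\Big)\le4\lambda_1\sigma^{1-2^{-K}}=32\,(K/\nu)^{1-2^{-K}}.
\]

\textbf{Step 2: lower bound.} Use the instance in the proof of Theorem \ref{thm:gap}, for which $\varepsilon=\psi_K(18\nu)$. Proposition \ref{prop:hard}(i) with $t=\varepsilon/3$ gives $\min\Phi\le-\varepsilon^2/18$. On $\mathcal E$, part (ii) gives
\[
\tfrac12\{\Phi(w)+\Phi(Qw)\}\ge-\tfrac\varepsilon6\|w\|+\tfrac12\|w\|^2\ge-\varepsilon^2/72.
\]
Lemma \ref{lem:rot} with $\mathcal D=\R^d$ and $\delta=\varepsilon^2/24$ gives the lower bound $\varepsilon^2/32\ge\psi_K(\nu)^2/576$.\qed

\end{document}
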